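# What the oracle does and does not bound: autoregressive errors in additive models with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the additive time series regression of Vogt and Walsh (2019), in which past AR($p$) errors may feed back into the covariates. Estimators of the AR parameters are usually compared with an oracle that applies least squares to the true errors and has covariance matrix $V_0$. We ask what this benchmark implies about the best attainable precision. At laws with Gaussian innovations and finite-memory feedback through a smooth, bounded, uniformly positive density, we derive the local asymptotic minimax covariance matrix and give data-driven estimators that come arbitrarily close to it. As the feedback varies, these matrices are dense in the set of all positive semidefinite $V$ with $r'Vr\le r'V_0r$, where $r$ is the direction of the gradient of the $R^2$ of the autoregression. Within this class, the oracle can therefore be beaten by any factor, its variance is always attainable for $R^2$, and in every other direction the optimal variance can exceed it by any factor. We also show, under the assumptions of Vogt and Walsh alone, that their estimator is always oracle equivalent for $R^2$, and hence for the coefficient of an AR(1) error.

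**KEYWORDS** correlated errors, feedback, oracle property, semiparametric efficiency

## 1 | INTRODUCTION

In a regression with serially correlated errors, the parameters of the error process have to be estimated from residuals. An estimator is commonly regarded as optimal if it does as well as least squares applied to the unobserved errors. We examine this standard in the model

$$
Y_{t,T}=m_\theta(t)+m_0\Big(\frac tT\Big)+\sum_{j=1}^d m_j(X_t^j)+\varepsilon_t,\qquad \varepsilon_t=\sum_{i=1}^p\phi_i\varepsilon_{t-i}+\eta_t, \tag{1}
$$

where $m_\theta$ is periodic, $m_0$ is a trend and $X_t$ is a stationary covariate vector.

Oracle results for special cases of (1) were obtained by Shao and Yang (2011) for a pure trend, and by Truong and Stone (1994), Schick (1994) and Lin, Pourahmadi, and Schick (1999) for covariates independent of the errors. Vogt and Walsh (2019), henceforth VW, allow the covariates to respond to past errors. The covariance matrix of their estimator equals the oracle matrix $V_0$ plus an implicitly defined term, which vanishes if $\mathbb E[\varepsilon_t|X_{t+k}]=0$ for $|k|\le p$.

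This leaves open whether a discrepancy from the oracle is due to the estimator or to the problem. More fundamentally, one may ask: *which covariance matrices can be optimal under feedback, and which of them does the oracle rule out?* We answer this question at laws with Gaussian innovations and regular finite-memory feedback. If $V(P)$ denotes the efficiency bound at such a law $P$, then, for fixed AR parameters,

$$
\operatorname{closure}\{V(P)\}=\{V\succeq0:\ r'Vr\le r'V_0r\},
$$

where $r$ is proportional to the gradient of $R^2=1-\operatorname{Var}(\eta_t)/\operatorname{Var}(\varepsilon_t)$ with respect to $\phi$. The oracle thus imposes a single scalar inequality and nothing else. In particular, it is not a lower bound, even for AR(1) errors.

Several of our tools are known. That estimating a nuisance parameter can reduce a variance goes back to Durbin (1970) and Pierce (1982). Efficient estimation with predetermined regressors was studied by Hayashi and Sims (1983) and Hansen (1985). Bounds under sequential moment restrictions were derived for independent units by Chamberlain (1992), Ai and Chen (2012) and Bonhomme, Dano, and Graham (2025). The recent preprint arXiv:2612.30007 derives bounds for time series moment models from stationary local alternatives. Closest in method is the work on Markov chains with a constrained stationary law by Kessler, Schick, and Wefelmeyer (2001), Müller, Schick, and Wefelmeyer (2001) and Penev, Peng, Schick, and Wefelmeyer (2004). From it we take the idea of improving an estimator by statistics known to have mean zero. Model (1) combines a martingale restriction, an infinite-dimensional restriction on the stationary law and unknown regression functions. To our knowledge, its efficiency bound, the range of this bound and the special role of $R^2$ are new.

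Section 2 describes the model and Section 3 the estimators. Section 4 contains the results, which are illustrated in Section 5. Section 6 discusses their limits. The proofs are in the appendices.

## 2 | MODEL

The period $\theta$ and the order $p\ge1$ are known, and $X_t\in[0,1]^d$ with $d\ge1$. Put $W_t=(X_t,\varepsilon_t)$, $\mathcal G_t=\sigma(W_s:s\le t)$ and $\mathcal F_t=\sigma(X_t,\mathcal G_{t-1})$. As in VW, we impose

$$
\mathbb E[\varepsilon_t|X_t]=0, \tag{2}
$$
$$
\mathbb E[\eta_t|\mathcal F_t]=0. \tag{3}
$$

Write $\boldsymbol\varepsilon_t=(\varepsilon_t,\dots,\varepsilon_{t-p+1})'$, $e_t=\phi'\boldsymbol\varepsilon_{t-1}$, $\sigma^2=\mathbb E\eta_t^2$, $\gamma_l=\mathbb E[\varepsilon_0\varepsilon_l]$ and $\Gamma=\mathbb E[\boldsymbol\varepsilon_t\boldsymbol\varepsilon_t']$. Let $a(z)=\sum_{i=0}^pa_iz^i=1-\sum_i\phi_iz^i$ and $1/a(z)=\sum_{j\ge0}c_jz^j$. With the lag operator $L$, we have $\eta_t=a(L)\varepsilon_t$. We call $b_t=a(L^{-1})\varepsilon_t$ the backward innovation.

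The oracle $\phi^{\rm or}$ is the least squares estimator computed from $\varepsilon_1,\dots,\varepsilon_T$. Its asymptotic covariance matrix is $V_0=\Gamma^{-1}\mathbb E[\eta_t^2\boldsymbol\varepsilon_{t-1}\boldsymbol\varepsilon_{t-1}']\Gamma^{-1}$, which is $\sigma^2\Gamma^{-1}$ for independent innovations.

The coefficient of determination $R^2=1-1/\sum_jc_j^2$ depends on $\phi$ alone. Since $\partial\varepsilon_t/\partial\phi=a(L)^{-1}\boldsymbol\varepsilon_{t-1}$, its gradient is $2\sigma^2r/\gamma_0^2$, where

$$
r=(r_1,\dots,r_p)',\qquad r_i=\sum_{j\ge0}c_j\gamma_{i+j}. \tag{4}
$$

Let $\mathcal A$ be the space of square integrable additive functions, constants included, and let $\Pi\xi_t$ be the $L^2$-projection of a stationary variable $\xi_t$ onto $\{k(X_t):k\in\mathcal A\}$. The long-run variance of a centred process $f_t$ is $\operatorname{lrv}(f)=\lim_T\operatorname{Var}(T^{-1/2}\sum_{t\le T}f_t)$.

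## 3 | ESTIMATION PROCEDURE

Throughout, sums run over those $t$ for which the summands are defined.

### 3.1 | A preliminary estimator

Let $K=\lfloor T^{3/8}\rfloor$. The vector $B_t$ collects the $\theta$ seasonal dummies and the regressors $\cos(\pi k(t-\frac12)/T)$ and $\cos(\pi kX_t^j)$ for $1\le k\le K$ and $1\le j\le d$. Regressing $Y_{t,T}$ on $B_t$ gives residuals $\hat\varepsilon_t$. A least squares autoregression of these gives $\hat\phi_0$ and $\hat\eta_t$.

### 3.2 | Control statistics

Let $(z_l,g_l)_{l\ge1}$ list all pairs $(z,0)$ and $(0,g)$ in which $z$ is the sine or cosine of a rational linear form in $(X_t,W_{t-1},W_{t-2},\dots)$ with finitely many terms, and $g$ is such a function of $X_t$. We order the list so that $z_l$ uses at most $l$ lags. Its span is dense in $L^2(\mathcal F_t)\times L^2(X_t)$ under every law. By (2) and (3), the statistics

$$
\hat M_l=\frac1T\sum_t\{\hat z_{lt}\hat\eta_t+g_l(X_t)\hat\varepsilon_t\}
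$$

estimate zero. Here $\hat z_{lt}$ is $z_l$ evaluated at the residuals.

For a stationary $\mathcal F_t$-measurable $Z_t$ and a function $g$, define

$$
\psi_t[Z,g]=Z_t\eta_t+\big\{g(X_t)-\Pi\big(a(L^{-1})Z_t+g(X_t)\big)\big\}\varepsilon_t. \tag{5}
$$

The projection accounts for the estimation of the regression function, as in Newey (1994). We will show that $\hat\phi_0$ and $\hat M_l$ have the influence functions

$$
\psi_t^0=\psi_t[\Gamma^{-1}\boldsymbol\varepsilon_{t-1},0],\qquad \chi_{lt}=\psi_t[z_l,g_l]-\mathbb E[z_{lt}\boldsymbol\varepsilon_{t-1}]'\psi^0_t .
$$

### 3.3 | The final estimator

Fix $J$ and put $\hat M=(\hat M_1,\dots,\hat M_J)'$ and $\chi_t=(\chi_{1t},\dots,\chi_{Jt})'$. Estimate $(\psi_t^0,\chi_t)$ by inserting residuals and $\hat\phi_0$, replacing expectations by averages, and replacing $\Pi$ by the least squares fit on $B_t$. Let $\hat\Sigma$ be the sum of the sample autocovariance matrices of the result, with Bartlett weights $(1-|h|/J^5)_+$ at lag $h$. Partitioning $\hat\Sigma$ accordingly, we set

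$$
\hat\phi_J=\hat\phi_0-\hat\Sigma_{12}(\hat\Sigma_{22}+J^{-1}I)^{-1}\hat M .
$$

## 4 | ASYMPTOTICS

### 4.1 | Assumptions

Let $\mathcal P$ be the class of laws that satisfy (1)–(3) and, for some constant $C$, the following conditions. They are the conditions of VW on the data generating process.

- **(A1)** $\{W_t\}$ is strictly stationary and strongly mixing with $\alpha(l)\le Ce^{-l/C}$.
- **(A2)** $X_t$ has a continuously differentiable density with values in $[1/C,C]$. The densities of $(X_t,X_{t+l})$, $l\ge1$, are bounded by $C$.
- **(A3)** $m_0,\dots,m_d$ have Lipschitz second derivatives, and $|m_j'|+|m_j''|\le C$.
- **(A4)** $\mathbb E|\varepsilon_t|^{4+1/C}\le C$ and $\mathbb E[|\varepsilon_t|^{8/3+1/C}\,|X_t]\le C$. For $|k|\le p$ and $|l|\ge C$, both $\mathbb E[|\varepsilon_t|\,|X_{t+k}]$ and $\mathbb E[|\varepsilon_t\varepsilon_{t+l}|\,|X_{t+k},X_{t+l}]$ are at most $C$.
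- **(A5)** $\phi_p\ne0$, $\sigma^2\ge1/C$ and $|a(z)|\ge1/C$ for $|z|\le1$.

We write $P_T\to P$ if these laws belong to $\mathcal P$ with a common $C$, their AR parameters and regression functions converge uniformly, and the finite-dimensional distributions of $\{W_t\}$ converge in total variation.

Lower bounds are derived at the laws of a subclass $\mathcal P_G\subset\mathcal P$, defined by two requirements:

- **(G1)** $\eta_t$ is $N(0,\sigma^2)$ and independent of $\mathcal F_t$.
- **(G2)** For some $\ell\ge p$, the conditional density of $X_t$ given $\mathcal G_{t-1}$ is $q(x|W_{t-1},\dots,W_{t-\ell})$. It is bounded, bounded away from zero, and has a bounded continuous gradient in $x$.

The statistician is not assumed to know (G1) or (G2). The model remains $\mathcal P$.

### 4.2 | An oracle property without further conditions

Let $\tilde\phi$ be the estimator of VW, which is based on smooth backfitting residuals.

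**Theorem 1.** *Under the conditions of Theorem 4 of VW,*
$$
\sqrt T\{R^2(\tilde\phi)-R^2(\phi^{\rm or})\}\xrightarrow{P}0 .
$$
*If $p=1$, then $\sqrt T(\tilde\phi-\phi^{\rm or})\xrightarrow{P}0$.*

For AR(1) errors, the correction matrix $\Omega$ of VW is therefore always zero. This is the case in their application, where the complexity of $\Omega$ kept them from reporting a confidence interval in the model with a covariate.

### 4.3 | The efficiency bound

Define the matrix $V(P)$ by

$$
w'V(P)w=\inf_{J}\ \inf_{\lambda\in\mathbb R^J}\operatorname{lrv}(w'\psi^0-\lambda'\chi),\qquad w\in\mathbb R^p. \tag{6}
$$

**Theorem 2.** *For every $P\in\mathcal P$ and every $J$, there is a matrix $V_J(P)$ such that*
$$
\sqrt T(\hat\phi_J-\phi(P_T))\xrightarrow{d}N(0,V_J(P))
$$
*under every sequence $P_T\to P$. Moreover, $V_J(P)\to V(P)$ as $J\to\infty$.*

**Theorem 3.** *Let $P\in\mathcal P_G$ and $w\in\mathbb R^p$. Let $\mathcal L$ be a bounded, continuous, even loss function that is nondecreasing on $[0,\infty)$. Then*
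$$
\inf_{\bar\phi}\ \sup_{P_T\to P}\ \limsup_{T\to\infty}\ \mathbb E_{P_T}\mathcal L\big(\sqrt T\,w'(\bar\phi_T-\phi(P_T))\big)=\mathbb E\,\mathcal L\big(N(0,w'V(P)w)\big),
$$
*where the infimum is over all estimator sequences. Moreover, $w'V(P)w$ is the infimum of $\operatorname{lrv}(\psi[Z,g])$ over all square integrable $(Z,g)$ with $\mathbb E[Z_t\boldsymbol\varepsilon_{t-1}]=w$.*

### 4.4 | The range of the efficiency bound

Our main result describes how the bound depends on the feedback.

**Theorem 4.** *Fix $d$, the regression functions, and $(\phi,\sigma^2)$ satisfying (A5). As $P$ ranges over the laws in $\mathcal P_G$ with these parameters, the closure of the set of matrices $V(P)$ is*
$$
\{V\succeq0:\ r'Vr\le r'V_0r\}.
$$

**Corollary 1.** *In the setting of Theorem 4, let $w\neq0$. Then*
$$
\inf_P\frac{w'V(P)w}{w'V_0w}=0,\qquad \sup_P\frac{w'V(P)w}{w'V_0w}=\begin{cases}1&\text{if $w$ is a multiple of $r$,}\\ \infty&\text{otherwise.}\end{cases}
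$$

The corollary follows by taking $V=0$, $V=V_0$, and large multiples of $xx'$ with $x'r=0\ne x'w$. It shows that Theorem 1 cannot be improved by any estimator. A smooth function of $\phi$ for which the oracle variance is always attainable has a gradient parallel to that of $R^2$, and so is locally a function of $R^2$.

Two mechanisms are at work. First, the covariate may nearly reveal $a(L)^{-1}u'\boldsymbol\varepsilon_{t-1}$, which is the derivative of the error when $\phi$ moves in direction $u$. A change of $\phi$ can then be imitated by a change of the regression function. Condition (2) permits this exactly when $r'u=0$. Second, the covariate may reveal backward innovations. Condition (2) then tells us the sampling error of certain residual autocorrelations, which the oracle ignores. The proof shows that the two mechanisms can be adjusted independently.

## 5 | EXAMPLES

**Beating the oracle.** Let $p=d=1$, with Gaussian innovations. Draw $X_t$ from a density $q(x|b_{t-2})$ as in (G2), where $b_{t-2}=\varepsilon_{t-2}-\phi\varepsilon_{t-1}$. The $b_t$ are i.i.d., and $b_{t-2}$ is independent of $\varepsilon_{t-1},\varepsilon_t,\dots$. Hence (2) holds, and so does the condition $\mathbb E[\varepsilon_t|X_{t+k}]=0$, $|k|\le1$, of VW.

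Put $g(X_t)=\mathbb E[b_{t-2}|X_t]$ and $\varrho^2=\operatorname{Var}(g(X_t))/\sigma^2$. Apply (5) to $Z_t=(\varepsilon_{t-1}+g(X_t)/\phi)/\gamma_0$ and the function $-g/(\phi\gamma_0)$. The projected variable is $(b_{t-1}-g(X_{t+1}))/\gamma_0$. It is centred and independent of $X_t$, so its projection vanishes. Up to a telescoping term,

$$
\psi_t=\varepsilon_{t-1}\{b_{t-2}-g(X_t)\}/\gamma_0,
$$

which is a martingale difference in reversed time. Therefore

$$
V(P)\le(1-\phi^2)(1-\varrho^2)=(1-\varrho^2)V_0 .
$$

In effect, one runs the autoregression backwards and uses the covariate as a control.

**AR(2) errors.** Here $R^2=\phi_2^2+\phi_1^2(1+\phi_2)/(1-\phi_2)$. If $\phi_1\neq0$, its gradient is not a multiple of $(0,1)'$. By Corollary 1, the optimal variance for $\phi_2$ can then be arbitrarily large relative to the oracle's. At $\phi_1=0$ it never exceeds the oracle's, whereas the optimal variance for $\phi_1$ is unbounded.

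## 6 | EXTENSIONS

Theorems 1 and 2 allow non-Gaussian and conditionally heteroskedastic innovations. The inequality $r'V(P)r\le r'V_0r$ also holds throughout $\mathcal P$, by Lemma 1 below. Our construction for Theorem 4, however, uses that uncorrelated linear functions of Gaussian errors are independent. The range of the bound for a given non-Gaussian innovation law remains open. We have also not determined which individual matrices in the closure are attained, or how fast $J$ may grow with $T$.

## APPENDIX A | AUXILIARY RESULTS

The constant $C$ may change from line to line. By (A2), the $L^q$-norm of $g(X_t)$ is equivalent to the Lebesgue norm of $g$, and we write $\|g\|_q$ for either.

**Lemma 1.** *Let $P\in\mathcal P$ and $Z_t^\circ=r'\Gamma^{-1}\boldsymbol\varepsilon_{t-1}$. Then $r\neq0$ and $\mathbb E[a(L^{-1})Z^\circ_t|X_t]=0$. Consequently, $r'\psi_t^0=Z_t^\circ\eta_t$ and $r'V(P)r\le r'V_0r$.*

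*Proof.* Put $\tilde Z_t=\sum_jc_j\varepsilon_{t+j}$, so that $a(L^{-1})\tilde Z_t=\varepsilon_t$. By (3), $\mathbb E[\tilde Z_t|\mathcal F_t]$ is linear in $\boldsymbol\varepsilon_{t-1}$. By (4), its covariance with $\boldsymbol\varepsilon_{t-1}$ is $r$. Hence it equals $Z_t^\circ$, and the tower property gives

$$
\mathbb E[a(L^{-1})Z_t^\circ|\mathcal F_t]=\mathbb E[\varepsilon_t|\mathcal F_t]=e_t .
$$

Since $e_t\not\equiv0$, we have $r\ne0$. Conditioning on $X_t$ and using (2) proves the second claim. The remaining ones follow from (5) and from (6) with $\lambda=0$. ∎

**Lemma 2.** *For $P\in\mathcal P$, $l\ge0$ and square integrable $g_1,g_2$,*
$$
|\mathbb E[g_1(X_0)\varepsilon_0\,g_2(X_l)\varepsilon_l]|+|\operatorname{Cov}(g_1(X_0),g_2(X_l))|\le Ce^{-l/C}\|g_1\|_2\|g_2\|_2 .
$$

*Proof.* For bounded $l$, use the Cauchy–Schwarz inequality and (A4). For large $l$, both bilinear forms are bounded by $C\|g_1\|_1\|g_2\|_1$, by (A2) and (A4). By (2) and Davydov's covariance inequality, they are also bounded by $Ce^{-l/C}\|g_1\|_\infty\|g_2\|_\infty$. Now apply Riesz–Thorin interpolation. ∎

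**Lemma 3.** *Let (A5) hold, and let the law of $W_t$ given the past depend only on $\mathbf W_{t-1}=(W_{t-1},\dots,W_{t-\ell})$. Suppose that $X_t$ has a conditional density as in (G2). Suppose also that, given $\mathcal F_t$, $\eta_t$ has mean zero and a density between $1/2$ and $2$ times a fixed centred normal density. Then there is a unique stationary law. It has all moments and satisfies (A1), (A2) and (A4). If $|F|\le1+|\cdot|^n$, then*
$$
|\mathbb E[F(\mathbf W_l)|\mathbf W_0]-\mathbb EF(\mathbf W_0)|\le Ce^{-l/C}(1+|\mathbf W_0|^n). \tag{A.1}
$$
*The constants depend only on $n$, $\ell$, the normal density and the assumed bounds.*

*Proof.* The recursion is stable and the innovations have bounded conditional moments. Hence $\mathbb E[|\mathbf W_l|^n|\mathbf W_0]\le Ce^{-l/C}|\mathbf W_0|^n+C$. The $\ell$-step transition density is bounded below on compact sets. These are the drift and minorization conditions of Harris' theorem (Hairer & Mattingly, 2011), applied to a skeleton chain. The theorem gives stationarity and (A.1), which implies (A1).

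The moment bound remains valid if one or two of the covariates are set to prescribed values. Conditioning on those values reweights the resulting law by factors $q$, which are bounded above and below. This proves (A4) and the bounds in (A2). Differentiability of the density is inherited from $q$. ∎

## APPENDIX B | PROOF OF THEOREMS 1 AND 2

### Proof of Theorem 1

Equations (C5), (C13), (C14) and Lemma 4 of VW state that

$$
\sqrt T(\tilde\phi-\phi^{\rm or})=\frac{\Gamma^{-1}}{2\sqrt T}\sum_t\mathbf h\Big(\frac tT,X_t\Big)\varepsilon_t+o_p(1),\qquad \mathbf h_i=-2\sum_{j=1}^d\sum_{k=0}^pa_k\big(g_j^{[k,i]}+g_j^{[i,k]}\big).
$$

Here $g_j^{[k,i]}(u,x)=\mathbb E[\mathcal K_j(X^j_{-k};u,x)\varepsilon_{-i}]$, with bounded deterministic kernels $\mathcal K_j$ that do not depend on $i$ or $k$. By stationarity,

$$
\mathbf h_i(u,x)=-2\sum_j\mathbb E[\mathcal K_j(X_0^j;u,x)(b_{-i}+\eta_i)].
$$

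The term $\eta_i$ contributes nothing, by (3). Since $r'\Gamma^{-1}(b_{-1},\dots,b_{-p})'=a(L^{-1})Z_0^\circ$, Lemma 1 gives $r'\Gamma^{-1}\mathbf h\equiv0$. The delta method proves the first claim. For $p=1$, $r$ is a nonzero scalar, which proves the second. ∎

### Proof of Theorem 2

We work under $P_T$, while $\Pi$ refers to $P$. Put $\Delta_t=\varepsilon_t-\hat\varepsilon_t$ and $\|f\|_T^2=T^{-1}\sum_tf_t^2$.

**Lemma 4.** *We have $\|\Delta\|_T=O_p(T^{-5/16})$ and $\max_t|\Delta_t|=O_p(T^{-1/8})$. If $\xi_t$ is a fixed function of finitely many $W_{t+i}$ with at most linear growth, then*
$$
T^{-1/2}\sum_t\xi_t\Delta_t=T^{-1/2}\sum_t(\Pi\xi_t)\varepsilon_t+o_p(1). \tag{B.1}
$$

*Proof.* By (A3), the cosine coefficients of each $m_j$ are $O(k^{-2})$. The regression function thus equals $B_t'\beta+\rho_t$ with $\|\rho\|_T=O_p(K^{-3/2})$ and $\max_t|\rho_t|=O(K^{-1})$. For the trend, this uses the orthogonality of the cosines of order below $T$ on the midpoint grid.

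The eigenvalues of $T^{-1}\sum_t\mathbb E[B_tB_t']$ are bounded above and away from zero. This follows from (A2), the orthogonality of the cosines, and the fact that the entries linking dummies and trend cosines are $O(K/T)$. By mixing, the sample matrix differs from this one by $O_p(K/\sqrt T)$ in Frobenius norm. Also, $|T^{-1}\sum_tB_t\varepsilon_t|=O_p(\sqrt{K/T})$. Hence the least squares coefficient satisfies $|\hat\beta-\beta|=O_p(T^{-5/16})$. Since $\Delta_t=B_t'(\hat\beta-\beta)-\rho_t$ and $|B_t|\le C\sqrt K$, the two rates follow.

Let $\Pi_K$ be the projection, under $P_T$, onto the constant and the covariate cosines. Each coordinate of $(\xi_t-\Pi_K\xi_t)B_t$ has mean zero. By Davydov's inequality and Lemma 2,

$$
\Big|T^{-1}\sum_t(\xi_t-\Pi_K\xi_t)B_t\Big|=O_p(\sqrt{K/T}). \tag{B.2}
$$

Therefore $T^{-1}\sum_t(\xi_t-\Pi_K\xi_t)\Delta_t=O_p(K/T+K^{-3/2})=o_p(T^{-1/2})$. The normal equations give $\sum_t(\Pi_K\xi_t)\Delta_t=\sum_t(\Pi_K\xi_t)\varepsilon_t$. By Lemma 2, it remains to show that $\|\Pi_K\xi-\Pi\xi\|_2\to0$.

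Let $f_T$ be the density of $X_t$. It is uniformly bounded and converges in $L^1$. The functions $\mathbb E_{P_T}[\xi_t|X_t=\cdot\,]f_T$ converge in $L^2$: for bounded $\xi$ this follows from convergence in total variation, and in general from truncation. Hence $\mathbb E_{P_T}[(\xi_t-\Pi\xi_t)k(X_t)]=o(1)\|k\|_2$, uniformly over $k\in\mathcal A$. As the cosines and the constant span a dense subspace of $\mathcal A$, the claim follows. ∎

*Expansions.* Hölder's inequality and Lemma 4 give, for fixed $i$,

$$
T^{-1}\sum_t(1+|\eta_t|)\Delta_{t-i}^2=O_p\big(\max_t|\Delta_t|^{1/2}\,\|\Delta\|_T^{3/2}\big)=O_p(T^{-17/32}).
$$

Terms of second order in $\Delta$ are thus negligible. Let $z_t$ be $z_{lt}$ or a coordinate of $\boldsymbol\varepsilon_{t-1}$. A Taylor expansion and a shift of indices yield

$$
\frac1T\sum_t\{\hat z_t\,a(L)\hat\varepsilon_t+g(X_t)\hat\varepsilon_t\}=\frac1T\sum_t\{z_t\eta_t+g(X_t)\varepsilon_t-\xi_t\Delta_t\}+o_p(T^{-1/2}),
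$$

where

$$
\xi_t=a(L^{-1})z_t+g(X_t)+\sum_{i\ge1}\eta_{t+i}\,\frac{\partial z_{t+i}}{\partial\varepsilon_t}.
$$

The last sum is finite and has projection zero, by (3). We apply (B.1) term by term, noting that $\phi(P_T)$ converges. The right-hand side becomes $T^{-1}\sum_t\psi_t[z,g]+o_p(T^{-1/2})$.

Taking $z_t=\boldsymbol\varepsilon_{t-1}$ and $g=0$ shows that $\hat\phi_0$ has influence function $\psi^0$. Since $\hat\eta_t=a(L)\hat\varepsilon_t-(\hat\phi_0-\phi)'\hat{\boldsymbol\varepsilon}_{t-1}$, the influence function of $\hat M_l$ is $\chi_l$.

*Normality.* Approximate the projections in $L^2$ by bounded functions. By Lemma 2, the error has uniformly small long-run variance. The approximating variables are centred under $P_T$ and have uniformly bounded moments of an order above two. They are uniformly geometrically mixing, and their autocovariances converge. The central limit theorem for mixing arrays (Liebscher, 1996) therefore applies. Thus $\sqrt T(\hat\phi_0-\phi(P_T),\hat M)$ is asymptotically normal, with the long-run covariance matrix of $(\psi^0,\chi)$ under $P$.

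*Weights.* By (B.2) and Lemma 4, each fitted projection is within $O_p(T^{-5/16})$ of the corresponding $\Pi_K\xi$ in $\|\cdot\|_T$. Moreover, $\max_t|\hat\varepsilon_t|=O_p(T^{1/4})$. The estimated influence functions are hence consistent in $\|\cdot\|_T$, and $\hat\Sigma$ converges to its population version $\Sigma^J$. This proves the first assertion.

The limiting weight $\lambda_J$ for $w'\hat\phi_J$ minimizes

$$
(w',-\lambda')\Sigma^J(w',-\lambda')'+|\lambda|^2/J .
$$

By Lemma 2 and Davydov's inequality, the lag-$h$ covariances of $(\psi^0,\chi)$ are at most $Ce^{-(|h|-J)_+/C}$. So $\Sigma^J$ is within $C/J^2$ of the long-run covariance matrix in operator norm. For large $J$, the penalty absorbs the error $C|\lambda_J|^2/J^2$. It follows that

$$
w'V_J(P)w\le\operatorname{lrv}(w'\psi^0-\lambda'\chi)+o(1)
$$

for every fixed finitely supported $\lambda$. Together with $V_J(P)\succeq V(P)$, this completes the proof. ∎

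## APPENDIX C | PROOF OF THEOREM 3

The upper bound follows from Theorem 2. For the lower bound, we identify a least favourable score and build local alternatives with nearly this score. We then modify them so that they satisfy (2) exactly.

### Tangents

Fix $P\in\mathcal P_G$. For a centred, polynomially bounded function $f_t$ of finitely many present and past $W$'s, put

$$
Df=\sum_{l\ge0}\big(\mathbb E[f_l|\mathcal G_0]-\mathbb E[f_l|\mathcal G_{-1}]\big).
$$

The series converges by (A.1). This is the martingale approximation of Gordin and Lifšic (1978). It satisfies $\operatorname{lrv}(f)=\mathbb E(Df)^2$, and $Df=0$ for telescoping terms. We have $D(Z\eta)=Z_0\eta_0$. By Lemma 2, $g\mapsto D(g\varepsilon)$ extends continuously to $L^2$. Hence $(Z,g)\mapsto D\psi[Z,g]$ is continuous on $L^2(\mathcal F_0)\times L^2(X_0)$.

Let $\mathcal V$ consist of all $v\in L^2(\mathcal G_0)$ with $\mathbb E[v|\mathcal G_{-1}]=0$ and $\mathbb E[v\eta_0|\mathcal F_0]=0$. For $(u,k,v)\in\mathbb R^p\times\mathcal A\times\mathcal V$, put

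$$
\mu_t=u'\boldsymbol\varepsilon_{t-1}+a(L)k(X_t),\qquad S=\eta_0\mu_0/\sigma^2+v .
$$

We call $(u,k,v)$ a *tangent* with score $S$ if

$$
\mathbb E[S\,D(g\varepsilon)]=\mathbb E[g(X_0)k(X_0)]\qquad\text{for all }g\in L^2. \tag{C.1}
$$

**Lemma 5.** *Let $w\in\mathbb R^p$.*

*(a) Every tangent satisfies $(w'u)^2\le\mathbb ES^2\cdot w'V(P)w$.*

*(b) There is a tangent with $u=V(P)w$ and $\mathbb ES^2=w'V(P)w$.*

*Proof.* Let $\mathcal N$ be the closed span of the $D\chi_l$. By density and continuity, it contains $D\psi[Z,g]-\mathbb E[Z_0\boldsymbol\varepsilon_{-1}]'D\psi^0$ for all $(Z,g)$. Let $\mathbf S$ be the residual of $D\psi^0$ after projection onto $\mathcal N$. Then $V(P)=\mathbb E[\mathbf S\mathbf S']$. Each $w'\psi^0-\lambda'\chi$ is of the form $\psi[Z,g]$ with $\mathbb E[Z_0\boldsymbol\varepsilon_{-1}]=w$, so this also proves the last statement of Theorem 3.

For any $(u,k,v)$,

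$$
\mathbb E[SZ_0\eta_0]=u'\mathbb E[Z_0\boldsymbol\varepsilon_{-1}]+\mathbb E[k(X_0)\,a(L^{-1})Z_0].
$$

For a tangent, (C.1) then gives

$$
\mathbb E[S\,D\psi[Z,g]]=u'\mathbb E[Z_0\boldsymbol\varepsilon_{-1}]\qquad\text{for all }(Z,g). \tag{C.2}
$$

Thus $S\perp\mathcal N$ and $\mathbb E[S\mathbf S]=u$, which proves (a).

For (b), take $S=w'\mathbf S$. It satisfies (C.2) with $u=V(P)w$. By the Riesz representation theorem, some $k\in\mathcal A$ satisfies (C.1) for all $g\in\mathcal A$. Taking $Z=0$ in (C.2) extends (C.1) to all $g$. Taking $g=0$ gives $\mathbb E[SZ_0\eta_0]=\mathbb E[Z_0\mu_0]$ for all $Z$. Hence $S-\eta_0\mu_0/\sigma^2\in\mathcal V$. ∎

### Local alternatives

Call $(u,k,v)$ *simple* if $k$ has smooth components and $v=v_1+\sum_if_ih_i(\eta_0)$, a finite sum with the following properties:

- $v_1$ and the $f_i$ are bounded functions of $X_0$ and of finitely many past $W$'s.
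- $\mathbb E[v_1|\mathcal G_{-1}]=0$, and $v_1$ has a bounded continuous gradient in $X_0$.
- The $h_i$ are smooth, bounded with bounded derivatives, and $\mathbb Eh_i(\eta_0)=\mathbb E[\eta_0h_i(\eta_0)]=0$.

Simple triples are dense in $\mathbb R^p\times\mathcal A\times\mathcal V$. Fix one, not necessarily a tangent, and let $\ell'\ge\ell$ bound its memory. For small $\delta$, put

$$
\varepsilon_t^\delta=\varepsilon_t-\delta k(X_t),\qquad e_t^\delta=(\phi+\delta u)'\boldsymbol\varepsilon^\delta_{t-1},\qquad \eta_t^\delta=\varepsilon_t^\delta-e_t^\delta .
$$

With $\varphi$ the $N(0,\sigma^2)$ density, let $Q_\delta$ be the stationary law with transition density

$$
q(X_t|W_{t-1},\dots,W_{t-\ell})\,(1+\delta v_{1t})\ \varphi(\eta_t^\delta)\Big(1+\delta\sum_if_{it}h_i(\eta_t^\delta)\Big). \tag{C.3}
$$

This is model (1) with errors $\varepsilon_t^\delta$, parameter $\phi+\delta u$ and additive part $\sum_jm_j+\delta k$. It satisfies (3), and Lemma 3 applies to $(X_t,\varepsilon_t^\delta)$ uniformly in small $\delta$.

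The score of (C.3) at $\delta=0$ is $S$. The derivatives of its logarithm in $\delta$ are polynomially bounded. A Taylor expansion and the martingale central limit theorem thus show that $\{Q_{\lambda/\sqrt T}\}$ is locally asymptotically normal with information $\mathbb ES^2$. Here we let the statistician observe an initial state of length $\ell'$ as well. Its law converges in total variation, by (C.4) below.

Let $\mathsf K_\delta$ be the transition operator of that state. For a polynomially bounded $F$, put $\hat F=\sum_{l\ge0}(\mathsf K_0^lF-\mathbb E_0F)$. Then

$$
\mathbb E_\delta F-\mathbb E_0F=\mathbb E_\delta[(\mathsf K_\delta-\mathsf K_0)\hat F].
$$

By (A.1), this is $O(\delta)$. We expand $\mathsf K_\delta$ to first order and apply the $O(\delta)$ bound to the first-order term. This gives

$$
\mathbb E_\delta F=\mathbb E_0F+\delta\,\mathbb E[S\,D(F-\mathbb E_0F)]+O(\delta^2), \tag{C.4}
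$$

uniformly over $F$ with a given polynomial bound.

The violation of (2) is measured by

$$
H_\delta(x)=\mathbb E_\delta[e_t^\delta\,q(x|\cdot)(1+\delta v_1(x,\cdot))],
$$

because $\mathbb E_\delta[g(X_t)\varepsilon_t^\delta]=\int gH_\delta$. The function $H_\delta$ is continuously differentiable, $\int H_\delta=0$, and $H_0=0$. By (C.4), $H_\delta=\delta\dot H+O(\delta^2)$ uniformly in $x$, with $\dot H$ bounded. Applying (C.4) to $g(X_t)\varepsilon_t$ and $g(X_t)k(X_t)$ identifies the derivative:

$$
\int g\dot H=\mathbb E[S\,D(g\varepsilon)]-\mathbb E[g(X_0)k(X_0)]. \tag{C.5}
$$

### Restoring condition (2)

**Lemma 6.** *There are laws $P_\delta\in\mathcal P$ with the parameters of $Q_\delta$ such that $P_\delta\to P$ as $\delta\to0$. For samples of length $T$,*
$$
\limsup_{T\to\infty}\|P_{\lambda/\sqrt T}-Q_{\lambda/\sqrt T}\|_{\rm TV}\le C|\lambda|\,\|\dot H\|_2,
$$
*where $C$ depends only on $P$.*

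*Proof.* If $H_\delta=0$, take $P_\delta=Q_\delta$. Otherwise put $A(x)=\{H_\delta(x)^2+\|H_\delta\|_2^2\}^{1/2}$ and

$$
q^\dagger(x|e)=\frac{A(x)-H_\delta(x)\operatorname{sgn}e}{\|A\|_1},\qquad \frac{\pi}{1-\pi}=\frac{\|A\|_1}{\mathbb E_\delta|e_t^\delta|}.
$$

Generate the whole path from $Q_\delta$. Then, independently at each $t$ and with probability $\pi$, replace $X_t$ by a draw from $q^\dagger(\cdot|e_t^\delta)$. Call the result $X_t'$, and generate the response from $X'_t$ and the unchanged error $\varepsilon_t^\delta$.

The replacements do not feed back, so (3) is preserved. The new violation function is

$$
(1-\pi)H_\delta-\pi H_\delta\,\mathbb E_\delta|e_t^\delta|/\|A\|_1=0,
$$

so (2) holds. Furthermore,

$$
\pi+\pi q^\dagger(x|e)\le CA(x),\qquad \|A\|_\infty=O(\delta).
$$

Conditions (A1)–(A5) are therefore inherited with uniform constants. Convergence to $P$ follows from (C.4), $\pi\to0$, and the continuity of translations in $L^1$.

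To compare the two laws, we use the coordinates $(X_t,\varepsilon^\delta_t)$ and reveal the unmodified initial state. In the product of the densities (C.3), a given $X_s$ enters $\ell+1$ factors $q$ and finitely many factors $1+O(\delta)$. For small $\delta$, changing $X_s$ thus changes this product by at most a factor depending only on $P$. By Bayes' formula, given the observations before time $t$, a replacement at time $s<t$ has probability at most $CA(X_s')$.

The conditional density of the next observation under $P_\delta$ is an average over the unmodified past. Compare it with (C.3) evaluated at the observed past. A replacement at a lag up to $\ell$ changes the density by a bounded factor. A replacement at a lag in $(\ell,\ell']$ has probability $O(\delta)$ and changes it by a factor $1+O(\delta)$. Including a possible replacement at time $t$, the ratio of the two densities differs from one by at most

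$$
C\Big\{A(x)+\sum_{i=1}^\ell A(X'_{t-i})\Big\}+O(\delta^2).
$$

The conditional Kullback–Leibler divergence is at most the conditional $\chi^2$-divergence. Its expectation is therefore at most $C\|H_\delta\|_2^2+O(\delta^4)$. The chain rule and Pinsker's inequality complete the proof. ∎

### The lower bound

We may assume that $s^2=w'V(P)w>0$. Take the tangent of Lemma 5(b), and approximate it by simple triples $(u,k_n,v_n)$ with scores $S_n$. Then $\mathbb ES_n^2\to s^2$. By (C.1), (C.5) and Lemma 2, $\|\dot H_n\|_2\to0$. Along each of the corresponding families,

$$
\sqrt T\,w'(\phi(P_{\lambda/\sqrt T})-\phi)=\lambda s^2 .
$$

Fix a finitely supported prior for $\lambda$. By local asymptotic normality, the Bayes risk under $\{Q_{\lambda/\sqrt T}\}$ is asymptotically at least the Bayes risk for estimating $\lambda s^2$ from one $N(\lambda,1/\mathbb ES_n^2)$ observation (van der Vaart, 1998, Chapters 8 and 9). By Lemma 6, passing to $\{P_{\lambda/\sqrt T}\}$ changes the risk by $O(\|\dot H_n\|_2)$. Now let $n\to\infty$, and then take the supremum over priors. This gives the minimax risk of the Gaussian shift experiment, which is $\mathbb E\mathcal L(N(0,s^2))$. ∎

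## APPENDIX D | PROOF OF THEOREM 4

One inclusion is Lemma 1. For the other, it suffices to approximate a matrix $V\succ0$ with $r'Vr<r'V_0r$.

Put $I_*=rr'/(r'V_0r)$. The Cauchy–Schwarz inequality gives $V^{-1}-I_*\succ0$. Let $G=\mathbb E[\boldsymbol\varepsilon_{t-p-1}\boldsymbol\varepsilon_{t-1}']$. Then $G'=\Phi^p\Gamma$, where the companion matrix $\Phi$ has determinant $\pm\phi_p\ne0$. We can therefore choose $\Xi\succ0$ with

$$
V^{-1}=I_*+G'\Xi^{-1}G. \tag{D.1}
$$

Fix a small $\epsilon>0$. Below, $C$ and the $O(\epsilon)$ terms depend only on $(\phi,\sigma^2,V)$. We choose a window length $n$, an encoding with $N$ cells, a small $\kappa$ and a large $\tau$, in this order.

### Construction of the covariate

*Step 1: The window.* Let $n\ge2p$, and let $\mathbf s_t$ be the residual of $(\varepsilon_{t-1},\dots,\varepsilon_{t-n})'$ after regression on $e_t$. By Gaussianity, $\mathbf s_t$ is independent of $e_t$.

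The vector $\mathbf b_t=a(L^{-1})\boldsymbol\varepsilon_{t-p-1}$ is a linear function of the window. By the Yule–Walker equations, it is orthogonal to $\varepsilon_t$, and hence to $e_t$. It is therefore linear in $\mathbf s_t$.

For $u\in\mathbb R^p$, put

$$
u_1=\frac{r'u}{r'V_0r}\,V_0r,\qquad y_t(u)=a(L)^{-1}(u-u_1)'\boldsymbol\varepsilon_{t-1}.
$$

By (4), $\mathbb E[y_t(u)e_t]=r'(u-u_1)=0$. We can thus choose $n$ such that, for all $u$, $y_t(u)$ is within $\epsilon|u|$ of a linear function of $\mathbf s_t$ in $L^2$.

*Step 2: The encoding.* Partition the range of $\mathbf s_t$ into $N$ cells, and put

$$
\pi_j(\mathbf s)=(1-\alpha)1\{\mathbf s\in\text{cell }j\}+\alpha/N .
$$

Let $f_1,\dots,f_N$ be smooth, positive, 1-periodic densities on $[0,1]$, with $f_j$ concentrated on the $j$th of $N$ equal subintervals. Suppose that $U_t$ is drawn from $\sum_j\pi_j(\mathbf s_t)f_j$. Choose first a fine partition, and then a small $\alpha>0$ and sufficiently concentrated $f_j$. Then a bounded function of $U_t$ approximates $\mathbf s_t$ arbitrarily well in $L^4$. In particular, there are bounded functions $\mathbf g$ and $k_u$, the latter linear in $u$, with

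$$
\|\mathbf g(U_t)-\mathbf b_t\|_4<\epsilon/n,\qquad \|k_u(U_t)+y_t(u)\|_2\le3\epsilon|u|. \tag{D.2}
$$

We arrange for both bounds to hold with room to spare. Let $\Theta$ be the $N\times p$ matrix with rows $\int\mathbf g'f_j$. By Jensen's inequality, $\|\Theta'\pi(\mathbf s_t)-\mathbf b_t\|_4<\epsilon/n$.

*Step 3: A slow disturbance.* This step controls how informative (2) is. Let $\mathsf P$ be the orthogonal projection of $\mathbb R^N$ onto $\mathbf 1^\perp$. Let $\Sigma$ be the Moore–Penrose inverse of $\mathsf P\Theta\Xi^{-1}\Theta'\mathsf P+\kappa\mathsf P$. Then

$$
\Theta'\Sigma\Theta\preceq\Xi,\qquad \omega'\Sigma^+\omega=(\Theta'\omega)'\Xi^{-1}(\Theta'\omega)+\kappa|\omega|^2\quad\text{for }\omega\perp\mathbf 1. \tag{D.3}
$$

Let $\zeta_t$ be i.i.d. uniform on $\{-1,1\}^N$ and independent of the errors. Put

$$
\boldsymbol\nu_t=\Sigma^{1/2}\,\frac1\tau\sum_{i=1}^\tau\zeta_{t-i},
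$$

and reset this vector to zero if a coordinate exceeds $\alpha\mathbb E|e_t|/(2N)$ in modulus. With $\varsigma_t=\operatorname{sgn}(e_t)/\mathbb E|e_t|$, draw $U_t$, independently of $\zeta_t$, from

$$
\sum_j\{\pi_j(\mathbf s_t)+\nu_{tj}\varsigma_t\}f_j .
$$

The weights are at least $\alpha/(2N)$ and sum to one. Define $X_t^1\in[0,1]$ by letting $\zeta_t$ code its first $N$ binary digits and letting $U_t$ be the fractional part of $2^NX_t^1$. The other coordinates of $X_t$ are independent and uniform.

The conditional density of $X_t$ is $\sum_j\{\pi_j(\mathbf s_t)+\nu_{tj}\varsigma_t\}f_j(2^Nx^1)$, which satisfies (G2). Condition (2) holds because $\mathbf s_t$ is independent of $e_t$, and $\boldsymbol\nu_t$ is symmetric and independent of the errors. By Lemma 3, the resulting law $P$ lies in $\mathcal P_G$.

As $\tau\to\infty$, we have $\|\boldsymbol\nu_t\|_2\to0$, so (D.2) remains valid for large $\tau$. By Hoeffding's inequality, the reset has exponentially small probability. Since $\boldsymbol\nu_t$ is $\tau$-dependent, it follows that $D\boldsymbol\nu=\Sigma^{1/2}\zeta_0+o(1)$ in $L^2$.

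### The tangent condition

For a function $g$, let $\bar g_j$ be the mean of $g(X_t)$ when $U_t$ has density $f_j$. Then $\mathbb E[g(X_t)|\mathcal G_{t-1}]=\bar g'(\pi(\mathbf s_t)+\boldsymbol\nu_t\varsigma_t)$, and

$$
\begin{aligned}
g(X_t)\varepsilon_t={}&g(X_t)\eta_t+\{g(X_t)-\mathbb E[g(X_t)|\mathcal G_{t-1}]\}e_t\\
&+\bar g'\pi(\mathbf s_t)e_t+\bar g'\boldsymbol\nu_t(\varsigma_te_t-1)+\bar g'\boldsymbol\nu_t .
\end{aligned} \tag{D.4}
$$

The first two terms are martingale differences, and the third depends on the errors only. By independence, the fourth has long-run variance at most $C|\bar g|^2\|\boldsymbol\nu_t\|_2^2$. The martingale parts of the second and fifth terms are $\mathcal F_0$-measurable.

Given $(u,k)$, put

$$
\Lambda(g)=\sigma^{-2}\mathbb E[\eta_0\mu_0D(g\varepsilon)]-\mathbb E[g(X_0)k(X_0)].
$$

Condition (C.1) then reads $\mathbb E[vD(g\varepsilon)]=-\Lambda(g)$. We need three facts.

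**(i)** Since $\mu_0-k(X_0)$ is $\mathcal G_{-1}$-measurable, (D.4) gives $\Lambda(g)=\bar g'\omega$ with

$$
\omega=\mathbb E[(\pi(\mathbf s_0)+\boldsymbol\nu_0\varsigma_0)(\mu_0-k(X_0))]+\sigma^{-2}\mathbb E\big[\eta_0\mu_0D\{\pi(\mathbf s)e+\boldsymbol\nu(\varsigma e-1)\}\big].
$$

For large $\tau$, we have $|\omega|\le C_N(|u|+\|k\|_2)$, where $C_N$ depends on Steps 1 and 2 but not on $\kappa$. We choose $\kappa$ so that $\kappa C_N^2\le\epsilon$. Since $D\varepsilon=\eta_0/a(1)$ and $\mathbb E\mu_0=a(1)\mathbb Ek(X_0)$, we have $\mathbf 1'\omega=\Lambda(1)=0$.

**(ii)** For $v=\lambda'\zeta_0\in\mathcal V$,

$$
\mathbb E[vD(g\varepsilon)]=\bar g'A_\tau\lambda,\qquad A_\tau=\mathbb E[(D\boldsymbol\nu)\zeta_0']\to\Sigma^{1/2}.
$$

Indeed, the first term of (D.4) is orthogonal to $v$ by (3). The second is orthogonal to $v$ by (2), as $\zeta_0$ is a function of $X_0$ and is independent of $\mathcal G_{-1}$. The third and fourth have mean zero given all the digits. For large $\tau$, $A_\tau$ is a bijection of $\mathbf 1^\perp$.

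**(iii)** For large $\tau$,

$$
\|D(\mathbf g\varepsilon)-\boldsymbol\varepsilon_{-p-1}\eta_0-\Theta'\Sigma^{1/2}\zeta_0\|_2\le C\epsilon . \tag{D.5}
$$

To see this, apply (D.4) to $\mathbf g$. By (D.2), the second term is $O(\epsilon)$ in $L^2$, and the first is within $O(\epsilon)$ of $\mathbf b_t\eta_t$. The third differs from $\mathbf b_te_t$ by a centred function of $n$ consecutive errors with $L^3$-norm $O(\epsilon/n)$. By Davydov's inequality, this difference has long-run variance $O(\epsilon^2)$. The fourth term is negligible, and the fifth contributes $\Theta'\Sigma^{1/2}\zeta_0+o(1)$. Finally, $\mathbf b_t\varepsilon_t-\boldsymbol\varepsilon_{t-p-1}\eta_t$ is a sum of telescoping terms. This proves (D.5).

By stationarity, $\mathbb E[\mu_0\boldsymbol\varepsilon_{-p-1}]=Gu+\mathbb E[k(X_0)\mathbf b_0]$. The last term cancels against $\mathbb E[\mathbf gk]$ up to $O(\epsilon)\|k\|_2$. Hence (D.5) implies

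$$
\Theta'\omega=\Lambda(\mathbf g)=Gu+O(\epsilon)(|u|+\|k\|_2). \tag{D.6}
$$

### Conclusion

*A tangent with a small score.* Given $u$, take $k=k_u$. By (D.2), $\|k\|_2\le C|u|$ and $\|\mu_0-u_1'\boldsymbol\varepsilon_{-1}\|_2\le C\epsilon|u|$. Therefore

$$
\sigma^{-2}\mathbb E\mu_0^2=u'I_*u+O(\epsilon)|u|^2 .
$$

Take $v=\lambda'\zeta_0$, where $\lambda\perp\mathbf 1$ solves $A_\tau\lambda=-\omega$. By (i) and (ii), $(u,k,v)$ is a tangent. By (D.3) and (D.6), for large $\tau$,

$$
\mathbb Ev^2=|\lambda|^2\le u'G'\Xi^{-1}Gu+C\epsilon|u|^2 .
$$

Thus (D.1) gives $\mathbb ES^2\le(1+C\epsilon)u'V^{-1}u$. Lemma 5(a) with $u=Vw$ now shows that

$$
V(P)\succeq(1+C\epsilon)^{-1}V .
$$

*No tangent has a much smaller score.* Let $(u,k,v)$ be any tangent. By Lemma 1, $\mathbb E[Z_0^\circ\mu_0]=r'u$, so that $\sigma^{-2}\mathbb E\mu_0^2\ge u'I_*u$. Inverting $a(L)$ gives $\|k\|_2\le C(|u|+\|S\|_2)$. Since $v$ is orthogonal to $\boldsymbol\varepsilon_{-p-1}\eta_0$, (C.1), (D.5) and (D.6) imply

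$$
\mathbb E[v\,\Theta'\Sigma^{1/2}\zeta_0]=-Gu+O(\epsilon)(|u|+\|S\|_2).
$$

By (D.3), the covariance matrix of $\Theta'\Sigma^{1/2}\zeta_0$ is at most $\Xi$. Hence

$$
\mathbb Ev^2\ge u'G'\Xi^{-1}Gu-C\epsilon(|u|^2+\mathbb ES^2).
$$

Adding the two bounds and using (D.1) gives $\mathbb ES^2\ge(1-C\epsilon)u'V^{-1}u$. For the tangent of Lemma 5(b), $w'u=\mathbb ES^2=w'V(P)w$. Consequently,

$$
w'V(P)w\ge(1-C\epsilon)\,u'V^{-1}u\ge(1-C\epsilon)\frac{(w'V(P)w)^2}{w'Vw},
$$

that is, $V(P)\preceq(1-C\epsilon)^{-1}V$. As $\epsilon$ was arbitrary, the proof is complete. ∎
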